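\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\poly}{\mathcal{P}}
\newcommand{\dv}{\nabla\!\cdot}
\newcommand{\ul}{\underline}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\mb}{\mathbf}
\newcommand{\hs}{\mathsf{h}}
\newcommand{\eps}{\epsilon}
\newcommand{\T}{\mathrm{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\jmp}[1]{[\![#1]\!]}

\begin{document}
\title[HDG preconditioners on meshes with thin elements]{Uniform block-diagonal preconditioners for divergence-conforming HDG methods on meshes with arbitrarily thin elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a block-diagonal preconditioner for the condensed $H$(div)-conforming HDG scheme with projected jumps for the generalized Stokes and linear elasticity equations, with constant coefficients and Dirichlet conditions on a Lipschitz polytope in $\mathbb R^d$, $d=2,3$. For each fixed degree $k\ge d-1$, the eigenvalue bounds are independent of the model parameters, the mesh size and the aspect ratios of the elements. The element diameters must vary slowly. Beyond that, triangles need only satisfy the maximum angle condition, and tetrahedra may have one arbitrarily short edge, transversal to a well-shaped face. Needle-shaped tetrahedra are not covered. This extends a result of Fu and Kuang, who assume a convex domain and a shape-regular, quasi-uniform mesh. The velocity block is treated by an auxiliary space method with a line smoother, and the Schur complement by a mass matrix and one scalar hybridized problem.
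\end{abstract}
\maketitle

\section{Introduction}
Hybridizable discontinuous Galerkin (HDG) methods \cite{CGL} allow most unknowns to be eliminated element by element. The $H$(div)-conforming variant of Lehrenfeld and Sch\"oberl \cite{LS} also conserves mass exactly, which makes it well suited to incompressible flow and nearly incompressible elasticity. Its condensed system is a saddle point problem for the facet velocity and an element-wise constant pressure.

Several solvers have been analyzed for systems of this type. Fu \cite{Fu} applied the auxiliary space preconditioning (ASP) of Xu \cite{Xu} to the velocity block. Kogler, Lederer and Sch\"oberl \cite{KLS} gave bounds explicit in the polynomial degree for a related method, and an $hp$-multigrid method is studied in \cite{FK2}. For the pressure, the standard choice goes back to Cahouet and Chabard \cite{CC}, with analyses in \cite{BP,MW,OPR}. Mardal, Sch\"oberl and Winther \cite{MSW} used the Bogovski\u{\i} operator to treat nonconvex domains, and Xin, Xie and Gong \cite{XXG} study robustness in the shape of the domain.

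Our starting point is the paper of Fu and Kuang \cite{FK}. They give a block-diagonal preconditioner for the condensed $H$(div)-conforming HDG scheme that is uniform in the mesh size and in the parameters $\mu,\tau,\lambda$. Their domain is convex, and their mesh is shape-regular and quasi-uniform. Henr\'iquez, Lee and Rhebergen \cite{HLR} recently proved parameter-robustness for another HDG discretization of the time-dependent Stokes equations, again on quasi-uniform meshes.

These HDG analyses exclude the stretched elements with which one resolves a boundary layer of width $(\mu/\tau)^{1/2}$. On such elements, interpolation estimates for $H$(div) spaces are available \cite{AADL,AK}, and steady Stokes discretizations have been studied, for example in \cite{SST,AKLM,KNS}. We know of no published preconditioner for the condensed scheme that is proved uniform in both the parameters and the aspect ratio.

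In this paper we give one (Theorem \ref{thm:main}). The domain is a Lipschitz polygon or polyhedron, the degree $k\ge d-1$ is fixed, and the penalty carries the usual anisotropic weight $|F|/|K|$. The mesh satisfies conditions (M1) and (M2) below: each element degenerates in at most one direction, along one of its edges, and the diameters vary slowly. No tensor-product structure is needed, and the thicknesses of neighboring elements are unrelated. We modify both blocks of \cite{FK}. The smoother solves along stacks of thin elements. The pressure jump matrix, which fails on these meshes (Section \ref{sec:ex}), is replaced by a hybridized mixed Laplacian.

The key observation concerns the projected jumps. They leave the tangential modes of top degree unpenalized, and on a thin element there are exactly enough of these to match any normal trace on the small facets. A velocity can therefore be built element by element through a stack, and a positivity argument lets us close the construction at the far end. This yields a single velocity that is bounded in both the $L^2$ norm and the viscous norm (Lemma \ref{lem:sim}). Separate inf-sup conditions in the two norms, as used in \cite{FK}, do not in general give such a bound \cite[Remark 2]{HLR}, and we do not rely on that step.

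Section \ref{sec:hdg} describes the meshes, the scheme and its condensation. Section \ref{sec:pre} constructs and analyzes the preconditioner. Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes.

\section{$H$(div)-conforming HDG for the Model Problem}\label{sec:hdg}
\subsection{Notations and finite element spaces}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected polytope whose boundary is locally a Lipschitz graph. Let $\Th$ be a conforming simplicial mesh, $h_K=\operatorname{diam}K$ and $h=\max h_K$. We assume that for some $\gamma\ge1$:
\begin{itemize}
\item[(M1)] The vertices of each $K$ can be numbered so that the edges $t_i=x_i-x_0$ satisfy
\[
|t_i|\ge h_K/\gamma\quad(1\le i<d),\qquad |\det(t_1,\dots,t_d)|\ge|t_1|\cdots|t_d|/\gamma .
\]
\item[(M2)] $h_K\le\gamma\,(h_{K'}+\operatorname{dist}(K,K'))$ for all $K,K'\in\Th$.
\end{itemize}
No lower bound is imposed on the \emph{thickness} $\eps_K:=|t_d|/h_K$. For $d=2$, (M1) is the maximum angle condition. Condition (M2) involves only diameters. It implies that the $1$-Lipschitz function
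\[
\hs(x):=\min_{K}\big(h_K+\operatorname{dist}(x,K)\big)
\]
satisfies $h_K/\gamma\le\hs\le h_K$ on each $K$.

Fix $k\ge d-1$. We write $v_t$ for the tangential part of $v$ on a facet $F$, $\nabla_F$ for the tangential gradient, and $D(v)$ for the symmetric gradient. On any $(d-1)$-simplex, $P$ is the $L^2$ projection onto $\poly^{k-1}$. The $L^2(S)$ norm is $\|\cdot\|_S$, with $S=\Omega$ omitted. For a polynomial $f$ on a simplex, $|f|$ is its maximum norm there. Constants hidden in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on $\Omega$, $\gamma$, $k$ and the penalty $\alpha$ below. Symmetric matrices are compared as quadratic forms. The spaces are
\begin{align*}
V_h&:=\{v\in H(\mathrm{div};\Omega): v|_K\in[\poly^k(K)]^d,\ v\cdot n=0\text{ on }\partial\Omega\},\\
\wh V_h&:=\{\wh v:\ \wh v|_F\in[\poly^{k-1}(F)]^d\text{ and }\wh v\cdot n=0\text{ on each facet},\ \wh v=0\text{ on }\partial\Omega\},\\
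Q_h&:=\{q\in L^2(\Omega): q|_K\in\poly^{k-1}(K),\ \textstyle\int_\Omega q=0\},\\
W_h&:=\{v\in[H^1_0(\Omega)]^d: v|_K\in[\poly^1(K)]^d\}.
\end{align*}
Let $\overline Q_h\subset Q_h$ consist of the element-wise constants, and let $\ul V_h:=V_h\times\wh V_h$, with elements $\ul v=(v,\wh v)$. A continuous field $v$ is identified with the pair $\ul v=(v,Pv_t)$. Since $k\ge d-1$, every rigid motion $r$ satisfies $Pr_t=r_t$.

We collect some elementary facts. On any simplex, an affine change of variables gives
\begin{equation}\label{affine}
\|f\|_K^2\simeq|K||f|^2,\quad |t_i\cdot\nabla f|\lesssim|f|,\quad
\frac{|K|}{|F|}\|v\|_{L^p(F)}^p\lesssim\|v\|_{L^p(K)}^p+h_K^p\|\nabla v\|_{L^p(K)}^p
\end{equation}
for $f\in\poly^k(K)$, $v\in H^1(K)$ and $p=1,2$. For $\nu\in\poly^k(F)$, the Piola transform gives a field $L_{K,F}\nu\in[\poly^k(K)]^d$ with normal trace $\nu$ on $F$, zero normal trace on the other facets, constant divergence, and
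\begin{equation}\label{lift}
h_K^{-1}|L_{K,F}\nu|+|\dv L_{K,F}\nu|\lesssim\frac{|F|}{|K|}|\nu| .
\end{equation}
It is divergence-free if $\nu$ has mean zero. Finally, (M1) implies
\begin{equation}\label{korn0}
|\nabla v|\lesssim|D(v)|+h_K^{-1}|v|,\qquad v\in[\poly^k(K)]^d .
\end{equation}
To see this, express $\nabla v$ as a bilinear form in the uniformly independent directions $t_i/|t_i|$. The derivatives along $t_i$, $i<d$, are bounded by \eqref{affine}, and the remaining entries are determined by these and $D(v)$.

\subsection{Model problem and the HDG scheme}
For constants $\mu>0$, $\tau\ge0$ and $0<\lambda\le\infty$, consider
\[
-\dv(2\mu D(u))+\tau u+\nabla p=f,\quad \dv u+\lambda^{-1}p=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\]
This is linear elasticity for $\lambda<\infty$ and the generalized Stokes problem for $\lambda=\infty$. Formulas at $\lambda=\infty$ are read as limits. On $\partial K$ put $\jmp{\ul u}:=Pu_t-\wh u$, and let $a=\sum_Ka_K$, where
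\begin{align*}
a_K(\ul u,\ul v):={}&\tau(u,v)_K+2\mu(D(u),D(v))_K\\
&+2\mu\sum_{F\subset\partial K}\Big(\alpha k^2\frac{|F|}{|K|}\langle\jmp{\ul u},\jmp{\ul v}\rangle_F
-\langle D(u)n,\jmp{\ul v}\rangle_F-\langle D(v)n,\jmp{\ul u}\rangle_F\Big).
\end{align*}
The scheme seeks $(\ul u,p)\in\ul V_h\times Q_h$ with
\begin{equation}\label{scheme}
a(\ul u,\ul v)-(p,\dv v)=(f,v),\qquad -(\dv u,q)-\lambda^{-1}(p,q)=0
\end{equation}
for all $(\ul v,q)\in\ul V_h\times Q_h$. This is the scheme of \cite{FK} with $|F|/|K|$ in place of $1/h$; the two weights are comparable on the meshes considered there.

On every simplex, $\|f\|_F^2\le k^2|F||K|^{-1}\|f\|_K^2$ for $f\in\poly^{k-1}(K)$ \cite{WH}. We fix $\alpha>d+1$. Young's inequality then gives
\begin{equation}\label{coer}
a_K(\ul u,\ul u)\simeq\tau\|u\|_K^2+2\mu\tn{\ul u}_K^2,\qquad
\tn{\ul u}_K^2:=\|D(u)\|_K^2+\sum_{F\subset\partial K}\frac{|F|}{|K|}\|\jmp{\ul u}\|_F^2 .
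\end{equation}
Set $\tn{\ul u}^2=\sum_K\tn{\ul u}_K^2$. This defines a norm: if it vanishes, then $u$ is piecewise rigid, continuous and zero on $\partial\Omega$.

\subsection{Matrix formulation and static condensation}
Let $\mb M$ and $\overline{\mb M}$ be the mass matrices of $Q_h$ and $\overline Q_h$, and let $\mb E:Q_h\to\overline Q_h$ take element means. We use one symbol for a function and its coefficient vector. The negative pressure Schur complement $\mb S$ of \eqref{scheme} satisfies
\begin{equation}\label{Sdef}
\langle\mb Sp,p\rangle=\frac1\lambda\|p\|^2+\sup_{\ul v\in\ul V_h}\frac{(p,\dv v)^2}{a(\ul v,\ul v)} .
\end{equation}
It is symmetric positive definite (SPD), since $\dv V_h=Q_h$.

As in \cite{FK}, we eliminate on each element the velocities with zero normal trace and the pressures with zero mean. There remain $\overline p\in\overline Q_h$ and $x=(\nu,\wh u)$, where $\nu$ is the normal trace of $u$ on the interior facets. The condensed matrix and its negative Schur complement are
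\[
\mb K_g=\begin{bmatrix}\mb A_g&\mb B_g\\ \mb B_g^\T&-\lambda^{-1}\overline{\mb M}\end{bmatrix},\qquad
\mb S_g=\lambda^{-1}\overline{\mb M}+\mb B_g^\T\mb A_g^{-1}\mb B_g .
\]
Put $a_K^\lambda(\ul u):=a_K(\ul u,\ul u)+\lambda\min_{c\in\mathbb R}\|\dv u-c\|_K^2$. For $\lambda=\infty$, the last term is the constraint that $\dv u$ be constant on $K$.

\begin{lemma}\label{lem:cond}
We have $\mb S_g^{-1}=\mb E\mb S^{-1}\mb E^\T$ and
\[
\langle\mb A_gx,x\rangle=\sum_K\min\{a_K^\lambda(\ul u):u\in[\poly^k(K)]^d,\ u\cdot n=\nu\text{ on }\partial K\}.
\]
\end{lemma}
\begin{proof}
The divergence maps the eliminated velocities onto the eliminated pressures. So the local problems are uniquely solvable, do not involve $\overline p$, and are the optimality systems of the stated minima. The matrices $-\mb S^{-1}$ and $-\mb S_g^{-1}$ are the diagonal blocks, for $p$ and for $\overline p$, of the inverse of the matrix of \eqref{scheme}.
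\end{proof}

\section{Block-diagonal Preconditioners for the Condensed System}\label{sec:pre}
We look for computable matrices equivalent to $\mb A_g^{-1}$ and $\mb S_g^{-1}$. The first two subsections provide tools that both blocks need.

\subsection{Velocity fields on stacks of thin elements}\label{sec:stack}
Let $\delta>0$ be small. It will be reduced finitely many times, depending only on $\Omega$, $\gamma$ and $k$. Up to and including Lemma \ref{lem:korn}, constants are independent of $\delta$ unless we write $\lesssim_\delta$. After that $\delta$ is fixed.

Call $K$ \emph{thin} if $\eps_K<\delta$, and \emph{regular} otherwise. The two facets of a thin element that do not contain its short edge $t_d$ are its \emph{bases}, and the other $d-1$ facets are its \emph{sides}. By (M1), both bases are shape-regular with diameter $\simeq h_K$, and $t_d$ is uniformly transversal to them. Thus $|F|/|K|\simeq(\eps_Kh_K)^{-1}$ for a base, whereas
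\begin{equation}\label{side}
|F|/|K|\simeq h_K^{-1}\ \text{ for a side},\qquad |F|/|K|\lesssim_\delta h_K^{-1}\ \text{ for regular }K .
\end{equation}
By (M2) and a comparison of areas, no facet is a base of one thin element and a side of another. Joined across common bases, the thin elements therefore form disjoint paths and cycles, which we call \emph{stacks}.

The thickness $\theta$ of a chain of elements is the sum of their $\eps_K$. A stack with $\theta<\delta$ is a \emph{short piece}. Every other stack is cut into \emph{full pieces} with $\delta\le\theta<3\delta$: collect consecutive elements until $\theta\ge\delta$, and merge any remainder with the last piece.

Consider a piece $K_1,\dots,K_J$, where $K_j$ has thickness $\eps_j$ and bases $F_{j-1},F_j$. Since $(1-\eps_j)h_{K_j}$ is at most the diameter of either base, all $h_{K_j}$ are comparable. \emph{When working on a piece, we always rescale so that $h_{K_1}=1$.} Then $|K_j|\simeq\eps_j$. We write $|\cdot|_j$ for the maximum norm on $K_j$.

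Let $T$ be the unit $(d-1)$-simplex, with vertices $y_i$ and barycentric coordinates $\beta_i$, $0\le i<d$. Let $e_j$ be the short edge of $K_j$, directed from $F_{j-1}$ to $F_j$. There are affine bijections $X_j:T\to F_j$, with linear parts $X_j'$, and indices $i_j$ such that
\[
X_j=X_{j-1}+\beta_{i_j}e_j,\qquad K_j=\{X_{j-1}(\xi)+se_j:\ \xi\in T,\ 0\le s\le\beta_{i_j}(\xi)\}.
\]
Through $\xi$, a polynomial on $T$ is also a polynomial on each $F_j$ and each $K_j$. Its gradient on $K_j$ is bounded by a constant times its gradient on $T$. The unit normals $n_j$ of $F_j$, oriented along the chain, satisfy
\begin{equation}\label{normals}
|n_j-n_{j-1}|\lesssim\eps_j,\qquad e_j\cdot n_l\simeq\eps_j\quad\text{for all }j,l .
\end{equation}

A short piece is not a cycle, because $\sum_je_j\cdot n_0>0$. Its two ends cannot both lie on $\partial\Omega$. Otherwise their centroids would lie in one Lipschitz chart, where all outward normals have a component $\gtrsim1$ in a fixed direction, although $-n_0$ and $n_J$ are almost opposite. We may thus orient each short piece so that \emph{$F_J$ is a facet of a regular element $K^*$}. By (M2), $h_{K^*}\simeq1$.

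A polynomial $f\in\poly^k(T)$ is determined by $Pf$ and its trace on $\{\beta_m=0\}$, and both can be prescribed freely. Indeed the dimensions agree, and $f=\beta_mr$ with $Pf=0$ implies $\int_T\beta_mr^2=0$. These degrees of freedom are familiar from \cite{CDG}. Applying them to the components $v\cdot\nabla\beta_m$, $m\ne i$, we define for $q\in[\poly^{k-1}(T)]^{d-1}$ the field $V_iq\in[\poly^k(T)]^{d-1}$ by
\[
PV_iq=q,\qquad V_iq\cdot\nabla\beta_m=0\ \text{ on }\{\beta_m=0\}\quad(m\ne i).
\]

\begin{lemma}\label{lem:step}
Let $\rho\in\poly^k(F_{j-1})$, $g\in\poly^{k-1}(K_j)$ and $q\in[\poly^{k-1}(T)]^{d-1}$, and let $\nu$ be a polynomial of degree $k$ on each side of $K_j$. There is $u\in[\poly^k(K_j)]^d$, linear in these data, with $\dv u=g$, $u\cdot n_{j-1}=\rho$ on $F_{j-1}$, $u\cdot n=\nu$ on the sides, and
\begin{align}
|u-X_{j-1}'V_{i_j}q|_j&\lesssim|\rho|+|\nu|+\eps_j(|q|+|g|),\label{stepa}\\
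|\nabla u|_j+\eps_j^{-1}\sum_{l=j-1}^{j}\big|Pu_t|_{F_l}-X_l'q\big|&\lesssim Z:=|\rho|+|\nu|+|q|+|g|+|\nabla_F\nu| .\label{stepb}
\end{align}
\end{lemma}
\begin{proof}
Write $i=i_j$. For $m\ne i$, let $\mathsf n_m$ be the outward normal of the side $\{\beta_m=0\}$, and let $\mathsf t_m=X_{j-1}'(y_m-y_i)$. Then $|\mathsf t_m\cdot\mathsf n_m|\simeq1$, $\mathsf t_m$ is tangent to the other side (if $d=3$), and $e_j$ is tangent to all sides. Set $u=u^0+u^1+u^2$, where
\[
u^0=\rho(\xi)n_{j-1}+\sum_{m\ne i}f_m(\xi)\mathsf t_m,\qquad
u^1=\sum_{m\ne i}\frac{\nu_m\mathsf t_m}{\mathsf t_m\cdot\mathsf n_m},\qquad
u^2=e_j\int_0^s(g-\dv u^0)\,ds' .
\]
Here $f_m\in\poly^k(T)$ is fixed by $Pf_m=q\cdot\nabla\beta_m$ and by $u^0\cdot\mathsf n_m=\nu(\xi,0)$ on $\{\beta_m=0\}$. The polynomial $\nu_m$ equals $\nu(\xi,s)-\nu(\xi,0)$ on that side and is constant along $\mathsf t_m$.

The fields $u^1$ and $u^2$ vanish on $F_{j-1}$, and $\dv u^1=0$, $\dv u^2=g-\dv u^0$. So $u$ has the required divergence and normal traces. We have
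\[
|u^0-X_{j-1}'V_iq|\lesssim|\rho|+|\nu|,\qquad |u^0|+|\nabla u^0|\lesssim|\rho|+|\nu|+|q|,
\]
as well as $|u^1|\lesssim\min(|\nu|,\eps_j|\nabla_F\nu|)$ and $|u^2|\lesssim\eps_j(|g|+|\nabla u^0|)$. This proves \eqref{stepa}. It also gives $|u^1+u^2|\lesssim\eps_jZ$, so $|\nabla u|\lesssim Z$ by \eqref{affine} and (M1).

On $F_{j-1}$ we have $Pu_t=X'_{j-1}q$ exactly. In passing to $F_j$, the field $u$ changes by $O(\eps_jZ)$, while the normal and $X'$ change by $O(\eps_j)$. This proves \eqref{stepb}.
\end{proof}

Lemma \ref{lem:step} does not prescribe the normal trace on $F_j$. The next lemma will let us steer that trace with $q$, whatever the sequence $i_1,\dots,i_J$.

\begin{lemma}\label{lem:alg}
Let $\omega_i\ge0$ with $\sum_{i=0}^{d-1}\omega_i=1$, and let $b_\omega(q,p):=\sum_i\omega_i\int_T\beta_iV_iq\cdot\nabla p$. Then, uniformly in $\omega$,
\[
\sup_{|q|=1}b_\omega(q,p)\gtrsim|\nabla p|,\qquad p\in\poly^k(T).
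\]
\end{lemma}
\begin{proof}
By compactness, it suffices to show that $b_\omega(\cdot,p)=0$ implies $\nabla p=0$. Take $r_0,\dots,r_{d-1}\in\poly^{k-1}(T)$ with
\begin{equation}\label{constraint}
P\Big(\sum_m\beta_mr_m\Big)=0,
\end{equation}
and put $v_i=\sum_m\beta_mr_m(y_m-y_i)$. By \eqref{constraint}, $q:=Pv_i$ does not depend on $i$. Also $v_i\cdot\nabla\beta_m=\beta_mr_m$ for $m\ne i$. Hence $v_i=V_iq$. With $\partial_{im}=(y_m-y_i)\cdot\nabla$, the equation $b_\omega(q,p)=0$ becomes
\begin{equation}\label{pairs}
\sum_{i<m}\int_T\beta_i\beta_m(\omega_ir_m-\omega_mr_i)\,\partial_{im}p=0 .
\end{equation}
The left side is unchanged if each $r_m$ is replaced by $r_m+\omega_mf$, with $f\in\poly^{k-1}(T)$. Such a replacement can always enforce \eqref{constraint}, because $f\mapsto P(f\sum_m\omega_m\beta_m)$ is positive definite. So \eqref{pairs} holds for arbitrary $r_m\in\poly^{k-1}(T)$.

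The choice $r_m=\omega_m\,y_m\cdot\nabla p$ gives $\sum_{i<m}\omega_i\omega_m\int_T\beta_i\beta_m(\partial_{im}p)^2=0$. Thus $\partial_{im}p=0$ whenever $\omega_i\omega_m>0$. Now fix $l$ with $\omega_l>0$, and suppose $\omega_m=0$. Then $\partial_{im}p=\partial_{lm}p$ whenever $\omega_i>0$. Taking $r_m=\partial_{lm}p$ and all other $r_i=0$ gives $\sum_i\omega_i\int_T\beta_i\beta_m(\partial_{lm}p)^2=0$. Hence $\partial_{lm}p=0$ for every $m$.
\end{proof}

\begin{lemma}\label{lem:stack}
For every $w\in V_h$ there is $\ul u\in\ul V_h$ with $\dv u=\dv w$, such that $u\cdot n=w\cdot n$ and $\wh u=0$ on every facet that is not a base, and
\begin{gather*}
\|u\|\lesssim_\delta\|w\|,\qquad\|\hs^{-1}u\|\lesssim_\delta\|\hs^{-1}w\|,\\
\tn{\ul u}^2\lesssim_\delta\|\hs^{-1}w\|^2+\|\dv w\|^2+\sum_{K\ \mathrm{thin}}\ \sum_{F\ \mathrm{side\ of}\ K}\frac{|K|}{|F|}\|\nabla_F(w\cdot n)\|_F^2 .
\end{gather*}
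\end{lemma}
\begin{proof}
On the regular elements we start from $(w,0)$, for which the bounds are inverse inequalities. Fix a piece $S$. If $\wh u=0$ on the sides, then
\begin{equation}\label{energy}
\tn{\ul u}_{K_j}^2\lesssim\eps_j\Big(|u|_j+|\nabla u|_j+\eps_j^{-1}\sum_{l=j-1}^j\big|\jmp{\ul u}|_{F_l}\big|\Big)^2 .
\end{equation}

(a) \emph{Marching.} Define $u'$ on $K_1,\dots,K_J$ in turn by Lemma \ref{lem:step}, with $q=0$, $g=\dv w$ and $\nu=w\cdot n$. Take $\rho=w\cdot n_0$ on $F_0$, and afterwards take for $\rho$ the normal trace of $u'$ from the preceding element. For $p\in\poly^k(T)$ let $\Phi_j(p)=\int_{F_j}(u'-w)\cdot n_j\,p$. The norm $|\Phi_j|$ of this functional is comparable to $|(u'-w)\cdot n_j|$ on $F_j$. The field $u'-w$ is divergence-free and has zero normal trace on the sides, so
\begin{equation}\label{flux}
\Phi_0=0,\qquad\Phi_j(p)-\Phi_{j-1}(p)=\int_{K_j}(u'-w)\cdot\nabla p .
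\end{equation}
In particular $\Phi_j(1)=0$. Since $\eps_j|\dv w|_j\lesssim|w|_j$, \eqref{stepa} gives $|u'|_j\lesssim|\Phi_{j-1}|+|w|_j$. Then \eqref{flux} and the discrete Gronwall inequality yield
\[
\max_j|\Phi_j|\lesssim\sum_j\eps_j|w|_j\lesssim\|w\|_S,\qquad\|u'\|_S\lesssim\|w\|_S .
\]
By \eqref{stepb} and \eqref{energy}, the pair $(u',0)$ satisfies the asserted energy bound on $S$. It remains to remove the mismatch $\Phi_J$.

(b) \emph{Short pieces.} Add $L_{K^*,F_J}((u'-w)\cdot n)$ to the field on $K^*$. This restores normal continuity. The correction is divergence-free because $\Phi_J(1)=0$, and its $L^2$ and energy norms are $\lesssim_\delta\|w\|_S$.

(c) \emph{Full pieces.} Let $\theta_j=\eps_1+\dots+\eps_j$, $\phi(s)=s(1-s)$ and $\phi_j=\phi((\theta_{j-1}+\theta_j)/(2\theta))$. By concavity, $\sum_j\eps_j\phi_j\ge\theta/6$. Given $q$, construct $u''$ as in (a) with $w=0$, but use $\phi_jq$ as the tangential datum on $K_j$. Let $\Psi_j$ be the corresponding functionals. The argument of (a) gives $|\Psi_j|\lesssim\theta|q|$, and then \eqref{stepa} gives
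\[
|u''-\phi_jX_{j-1}'V_{i_j}q|_j\lesssim\theta|q| .
\]
We insert this in \eqref{flux} and use $\int_{K_j}f(\xi)\,dx=d!\,|K_j|\int_T\beta_{i_j}f$. The result is
\[
\Psi_J(p)=\Theta\,b_\omega(q,p)+O(\theta^2)|q||\nabla p|,
\]
where $\Theta=d!\sum_j\phi_j|K_j|\simeq\theta$ and $\omega_i=d!\,\Theta^{-1}\sum_{j:\,i_j=i}\phi_j|K_j|$. For small $\delta$, Lemma \ref{lem:alg} gives $\sup_{|q|=1}\Psi_J(p)\gtrsim\theta|\nabla p|$. So the linear map $q\mapsto\Psi_J$ is onto the functionals that vanish on constants, and there is $q$ with
\[
\Psi_J=-\Phi_J,\qquad|q|\lesssim\theta^{-1}\|w\|_S .
\]
Put $u=u'+u''$ on $S$, and $\wh u=\phi(\theta_j/\theta)X_j'q$ on $F_j$. On $F_0$ and $F_J$ we have $u\cdot n=w\cdot n$ and $\wh u=0$. Also $|\phi_j-\phi(\theta_l/\theta)|\le\eps_j/\theta$ for $l=j-1,j$. Hence, by \eqref{stepb} and \eqref{energy}, the $L^2$ and energy norms of $(u'',\wh u)$ on $S$ are $\lesssim_\delta\|w\|_S$.

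Finally we scale back and sum over the pieces. Each regular element receives at most $d+1$ corrections.
\end{proof}

\subsection{Approximation by continuous linear functions}
Korn's inequality is not uniform on a single thin element, which can bend like a plate. The shape-regular theory of \cite{Brenner} therefore does not apply. We show that a whole piece resists bending.

\begin{lemma}\label{lem:korn}
For $\ul u\in\ul V_h$ there are rigid motions $r_K$ with $\sum_K\|\nabla(u-r_K)\|_K^2\lesssim_\delta\tn{\ul u}^2$.
\end{lemma}
\begin{proof}
On regular elements this is Korn's inequality. On each piece we use a single rigid motion. For a discrete pair $\ul v$ on the piece, with continuous normal component, define
\[
U_j(\ul v)=\big((v\cdot n_j)n_j+\wh v\big)\circ X_j,\qquad
E_j(\ul v)=|D(v)|_j+\eps_j^{-1}\sum_{l=j-1}^j\big|\jmp{\ul v}|_{F_l}\big|,
\]
where the jumps are taken from $K_j$. We write $E_j=E_j(\ul u)$ and $E^2=\sum_j\eps_jE_j^2$, so that $E^2\lesssim\sum_j\tn{\ul u}_{K_j}^2$. Subtracting a rigid motion does not change $E_j$.

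(a) \emph{Propagation.} Korn's inequality within a shape-regular base of $K_j$ gives $|v_t-Pv_t|\lesssim|D(v)|_j$ there, because $k\ge d-1$. So $|v\circ X_l-U_l(\ul v)|\lesssim E_j(\ul v)$ for $l=j-1,j$. Combining $|v|_j\le|v\circ X_l|+C\eps_j|\nabla v|_j$ with \eqref{korn0} gives, for small $\delta$,
\begin{equation}\label{k1}
|v|_j+|\nabla v|_j\lesssim|U_l(\ul v)|+E_j(\ul v),\qquad l=j-1,j .
\end{equation}
Up to $O(\eps_jE_j(\ul v))$, $U_l(\ul v)$ equals $((v\cdot n_l)n_l+Pv_t)\circ X_l$. By \eqref{normals}, therefore,
\[
|U_j(\ul v)-U_{j-1}(\ul v)|\lesssim\eps_j\big(|v|_j+|\nabla v|_j+E_j(\ul v)\big).
\]
With \eqref{k1} and Gronwall's inequality in both directions, we get for any index $a$
\begin{equation}\label{k2}
\max_j|U_j(\ul v)|\lesssim|U_a(\ul v)|+\sum_j\eps_jE_j(\ul v).
\end{equation}
By \eqref{k1} and \eqref{k2}, it suffices to bound $|U_a(\ul u-\ul r)|$ for one index $a$ and one rigid motion $r$. On a short piece, Korn's inequality on $K^*$ gives $r$ with $|U_J(\ul u-\ul r)|\lesssim_\delta\tn{\ul u}_{K^*}$.

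(b) \emph{Full pieces.} Among the elements with $\theta_{j-1}<\theta/3$, and among those with $\theta_j>2\theta/3$, choose one with smallest $E_j$. This gives indices $a<b$ with
\[
\theta_b-\theta_a\ge\theta/3,\qquad E_{a+1}+E_b\lesssim\theta^{-1/2}E .
\]
On $F_a$, a rigid motion can have any affine normal trace and, independently, any tangential trace that is rigid within $F_a$. Choose $r$ so that $|\wh u-r_t|\lesssim E_{a+1}$ on $F_a$ and $\rho:=(u-r)\cdot n_a$ is orthogonal to $\poly^1(F_a)$. We must bound $\rho$. It is zero if $k=1$, so let $k\ge2$.

Extend $\rho$ constantly along $n_a$, and let $z$ be the signed distance from the plane of $F_a$. The Kirchhoff bending field
\[
\psi=\rho\,n_a-z\nabla\rho\in[\poly^k]^d\qquad\text{satisfies}\qquad D(\psi)=-z\nabla^2\rho .
\]
Put $\ul v=\ul u-\ul r-\ul\psi$. Since $|z|\lesssim\theta$ on the piece, $E_j(\ul v)\lesssim E_j+\theta|\rho|$. Also $|U_a(\ul v)|\lesssim E_{a+1}$ and $\jmp{\ul v}=\jmp{\ul u}$. So \eqref{k2} gives, for the trace of $v$ from $K_b$,
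\begin{equation}\label{k3}
|Pv_t|\lesssim\theta^{-1/2}E+\theta^2|\rho|\qquad\text{on }F_b .
\end{equation}
Let $\mathsf t_{im}=X_b'(y_m-y_i)$. We test on $F_b$ with the tangential symmetric tensor
\[
\sigma=\sum_{i<m}\beta_i\beta_m\,(\mathsf t_{im}^\T\nabla^2\rho\;\mathsf t_{im})\,\mathsf t_{im}\mathsf t_{im}^\T ,
\]
a bubble of the kind used in the Hu--Zhang elements \cite{Hu}. It has degree $k$ and zero conormal trace on $\partial F_b$. Hence $\int_{F_b}D(v):\sigma=-\int_{F_b}Pv_t\cdot(\nabla_F\cdot\sigma)$. Since $D(\psi)=D(u)-D(v)$ and $|\sigma|\lesssim|\rho|$, \eqref{k3} implies
\[
\sum_{i<m}\int_{F_b}z\,\beta_i\beta_m(\mathsf t_{im}^\T\nabla^2\rho\;\mathsf t_{im})^2
=-\int_{F_b}D(\psi):\sigma\lesssim(\theta^{-1/2}E+\theta^2|\rho|)|\rho| .
\]
On $F_b$ we have $z=\sum_{a<j\le b}(e_j\cdot n_a)\beta_{i_j}$. By \eqref{normals}, $z\gtrsim\theta\beta_l$ for some $l$. The vectors $\mathsf t_{im}$ are within $O(\theta)$ of the edges of $F_a$, so the second derivatives along them control $\nabla^2\rho$. The left side is therefore $\gtrsim\theta|\nabla^2\rho|^2\simeq\theta|\rho|^2$. For small $\delta$ we conclude that $|\rho|\lesssim\theta^{-3/2}E$, and so $|U_a(\ul u-\ul r)|\lesssim_\delta E$.
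\end{proof}

From now on $\delta$ is fixed. A vertex may belong to arbitrarily many elements, so we average over balls of radius comparable to $\hs$ instead of over vertex patches.

\begin{lemma}\label{lem:qi}
There is a linear map $\I:[L^2(\Omega)]^d\to W_h$ with $\|\I u\|\lesssim\|u\|$ and
\[
\|\nabla\I u\|+\|\hs^{-1}(u-\I u)\|\lesssim
\begin{cases}\|\nabla u\|,&u\in[H_0^1(\Omega)]^d,\\ \tn{\ul u},&\ul u\in\ul V_h.\end{cases}
\]
Moreover, $\I u=0$ on $K$ if $u=0$ on $\{\hs\ge h_K/(2\gamma)\}$.
\end{lemma}
\begin{proof}
(a) \emph{Construction.} By Vitali's lemma, $\overline\Omega$ is covered by finitely many balls $B(z_m,R_m)$, with $z_m\in\overline\Omega$ and $R_m=\hs(z_m)/20$, such that the balls $B(z_m,R_m/3)$ are disjoint. Let $B_m=B(z_m,2R_m)$ and $B_m^*=B(z_m,10R_m)$. On $B_m^*$ we have $\hs\simeq R_m$. So the $B_m^*$ have bounded overlap, each element meets boundedly many of them, and the elements that meet $B_m^*$ have $h_K\simeq R_m$ and total volume $\lesssim R_m^d$.

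Take a partition of unity $\varphi_m$ on $\overline\Omega$, supported in the $B_m$, with $|\nabla\varphi_m|\lesssim R_m^{-1}$. Extend $u$ by zero. Let $c_m$ be the $L^2(B_m)$ projection of $u$ onto the rigid motions if $B_m\subset\Omega$, and $c_m=0$ otherwise. Then $\wt u=\sum_m\varphi_mc_m$ vanishes on $\partial\Omega$. Let $\I u$ be its nodal interpolant. The last assertion of the lemma holds because $\hs\ge h_K/(2\gamma)$ on each $B_m$ that meets $K$. The $L^2$ bound follows from $|\I u|\lesssim h_K^{-d/2}\sum_{B_m\cap K\ne\emptyset}\|u\|_{B_m}$ on $K$.

(b) \emph{Reduction to balls.} Let $\eta_m=R_m^{-1}\min_r\|u-r\|_{B_m^*}$, the minimum being over rigid motions. We claim that
\[
\|u-c_l\|_{B_m^*}\lesssim R_m\eta_m\qquad\text{if }B_l\cap B_m\ne\emptyset .
\]
Note that $B_l\subset B(z_m,7R_m)$, and let $r$ be the minimizer. If $B_l\subset\Omega$, then $\|c_l-r\|_{B_l}\le R_m\eta_m$. Otherwise $B_l$ meets the Lipschitz boundary, so a fixed fraction of $B_m^*$ lies outside $\Omega$, where $u=c_l=0$. In both cases the affine function $c_l-r$ has norm at most $R_m\eta_m$ on a fixed fraction of $B_m^*$, and the claim follows.

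Fix $K$, let $c$ be one of the $c_m$ with $B_m\cap K\neq\emptyset$, and let $\eta_K$ be the sum of $\eta_m$ over all such balls. These balls form a connected family. By the claim, $\wt u-c$ has Lipschitz constant $\lesssim h_K^{-d/2}\eta_K$ on $K$. Nodal interpolation reproduces $c$ and preserves difference quotients along the edges $t_i$. So (M1) gives $|D(\I u)|+h_K^{-1}|\I u-\wt u|\lesssim h_K^{-d/2}\eta_K$ on $K$. We sum over $K$, use $u-\wt u=\sum_m\varphi_m(u-c_m)$, and apply Korn's inequality in $H_0^1$ to obtain
\[
\|\nabla\I u\|^2+\|\hs^{-1}(u-\I u)\|^2\lesssim\sum_m\eta_m^2 .
\]
For $u\in H_0^1$, Poincar\'e's inequality finishes the proof.

(c) \emph{Discrete functions.} We use Korn's inequality in $L^2$ (see \cite{ACGK}): on any ball $B$,
\begin{equation}\label{necas}
\min_r\|u-r\|_B\le C(d)\sup_\sigma\frac{(u,\dv\sigma)_B}{\|\nabla\sigma\|_B},
\end{equation}
where $\sigma$ ranges over the symmetric tensors with entries in $H_0^1(B)$. Since $u\cdot n$ and $\wh u$ are single-valued and vanish on $\partial\Omega$,
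\[
(u,\dv\sigma)=\sum_K\Big(-(D(u),\sigma)_K+\langle\jmp{\ul u},\sigma n\rangle_{\partial K}+\langle u_t-Pu_t,\sigma n\rangle_{\partial K}\Big).
\]
We claim that the contribution of $K$ is $\lesssim m_K(\|\sigma\|_K+h_K\|\nabla\sigma\|_K)$, where $m_K=\tn{\ul u}_K+\|\nabla(u-r_K)\|_K$ and $r_K$ comes from Lemma \ref{lem:korn}. For the first two terms this follows from \eqref{affine}.

For the third term, scale to $h_K=1$ and replace $u$ by $v=u-r_K$, shifted to have mean zero. This does not change $\varpi:=u_t-Pu_t$, and it shows that $|\varpi|\lesssim|\nabla v|$. By \eqref{affine} and \eqref{side}, a side, or a facet of a regular element, contributes $\lesssim|\nabla v|\|\sigma\|_{W^{1,1}(K)}$. The two bases of a thin element $K_j$ are taken together and pulled back to $T$. Their outward normals are opposite, and their Jacobians equal, up to $O(\eps_j)$. The two values of $\varpi$ differ by $O(\eps_j|\nabla v|)$. Their joint contribution is thus
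\[
\lesssim|\nabla v|\Big(\int_T|\sigma\circ X_j-\sigma\circ X_{j-1}|+\eps_j\|\sigma\|_{L^1(F_j)}\Big)\lesssim|\nabla v|\|\sigma\|_{W^{1,1}(K)} .
\]
Since $|\nabla v|\|\sigma\|_{W^{1,1}(K)}\lesssim\|\nabla v\|_K\|\sigma\|_{H^1(K)}$, the claim holds.

Now \eqref{necas} on $B_m^*$ and Poincar\'e's inequality for $\sigma$ give $\eta_m^2\lesssim\sum_{K\cap B_m^*\ne\emptyset}m_K^2$. By Lemma \ref{lem:korn}, $\sum_m\eta_m^2\lesssim\tn{\ul u}^2$.
\end{proof}

\subsection{Preconditioner for the stiffness matrix $\mb A_g$}
We keep the auxiliary space $W_h$ of \cite{Fu,FK}. Let $\mb A_0$ be the matrix of $\tau\|v\|^2+2\mu\|\nabla v\|^2$ on $W_h$, and let $\mb\Pi v=(v\cdot n,Pv_t)$. For the smoother, define for $x=(\nu,\wh u)$
\begin{align*}
\wt a_K(x)&:=\min\{a_K^\lambda(\ul u)+2\mu h_K^{-2}\|u\|_K^2:\ u\cdot n=\nu\text{ on }\partial K\},\\
d_K(x)&:=\sum_{F\subset\partial K}\frac{|K|}{|F|}\Big(\tau\|\nu\|_F^2+2\mu\|\nabla_F\nu\|_F^2+2\mu h_K^{-2}\big(\|\nu\|_F^2+\|\wh u\|_F^2\big)\Big).
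\end{align*}
Let $I$ index the unknowns on bases and $\Gamma$ all others. Let $\mb G$ be the matrix of $\sum_{K\text{ thin}}\wt a_K+\sum_{K\text{ regular}}d_K$, and let $\mb D_\Gamma$ be the $\Gamma\Gamma$ block of the matrix of $\sum_Kd_K$. The smoother is
\[
\mb R_g:=\begin{bmatrix}\mb G_{II}^{-1}&0\\0&0\end{bmatrix}+\mb H\mb D_\Gamma^{-1}\mb H^\T,\qquad
\mb H:=\begin{bmatrix}-\mb G_{II}^{-1}\mb G_{I\Gamma}\\ \mathrm{Id}\end{bmatrix}.
\]
The matrix $\mb D_\Gamma$ has one block per facet. The matrix $\mb G_{II}$ has one block per stack, which is block tridiagonal, or cyclically so. For fixed $k$, the cost of setting up and applying $\mb R_g$ is thus linear in the number of elements. Without thin elements, $\mb R_g$ is a facet block Jacobi smoother.

\begin{lemma}\label{lem:smooth}
We have $\langle\mb R_g^{-1}x,x\rangle\simeq\sum_K\wt a_K(x)$.
\end{lemma}
\begin{proof}
By \eqref{affine}, \eqref{korn0}, \eqref{coer} and $|K|\le h_K|F|$, we have $d_K\lesssim\wt a_K$ on every element. On regular elements the converse follows by taking $u=\sum_FL_{K,F}\nu$, whose divergence is constant. Hence $\langle\mb Gx,x\rangle\simeq\sum_K\wt a_K(x)$. If $\mb D_\Gamma$ were the Schur complement of $\mb G$ on $\Gamma$, then $\mb R_g$ would equal $\mb G^{-1}$. So it suffices to prove
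\[
\min_{x_I}\sum_K\wt a_K(x_I,x_\Gamma)\simeq\langle\mb D_\Gamma x_\Gamma,x_\Gamma\rangle .
\]
The lower bound follows from $d_K\lesssim\wt a_K$. For the upper bound, define $w\in V_h$ by $w|_K=\sum L_{K,F}\nu$, summing over the facets that are not bases. By \eqref{lift} and \eqref{side},
\[
\|w\|_K^2+h_K^2\|\dv w\|_K^2\lesssim\sum\frac{|K|}{|F|}\|\nu\|_F^2 .
\]
Take $\ul u$ from Lemma \ref{lem:stack}. Its divergence is element-wise constant, so the $\lambda$ term vanishes. Then replace $\wh u=0$ on the facets of $\Gamma$ by the prescribed values. By \eqref{side}, the added penalty is controlled by the last term of $d_K$. The resulting pair has the data $x_\Gamma$, and
\[
\tau\|u\|^2+2\mu\big(\tn{\ul u}^2+\|\hs^{-1}u\|^2\big)\lesssim\langle\mb D_\Gamma x_\Gamma,x_\Gamma\rangle .\qedhere
\]
\end{proof}

\begin{theorem}[ASP for the stiffness matrix]\label{thm:A}
Assume {\rm(M1), (M2)} and $k\ge d-1$. Let $\mb B_0\simeq\mb A_0^{-1}$ be SPD. Then
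\[
\wt{\mb A}_g^{-1}:=\mb R_g+\mb\Pi\mb B_0\mb\Pi^\T\simeq\mb A_g^{-1}.
\]
\end{theorem}
\begin{proof}
The auxiliary space identity \cite{Xu} states that $\langle\wt{\mb A}_gx,x\rangle$ is the minimum of $\langle\mb R_g^{-1}y,y\rangle+\langle\mb B_0^{-1}v,v\rangle$ over all splittings $x=y+\mb\Pi v$. Lemmas \ref{lem:cond} and \ref{lem:smooth} give $\mb A_g\lesssim\mb R_g^{-1}$. Fields in $W_h$ have zero jumps and element-wise constant divergence, so $\mb\Pi^\T\mb A_g\mb\Pi\lesssim\mb A_0$. Therefore $\mb A_g\lesssim\wt{\mb A}_g$.

Conversely, let $\ul u$ attain the minima in Lemma \ref{lem:cond}. Take $v=\I u$ and $y=x-\mb\Pi v$, and use $\ul u-\ul v$ as a competitor in $\wt a_K(y)$. It has the same $\lambda$ term as $\ul u$. Lemma \ref{lem:qi} and \eqref{coer} give
\[
\langle\mb A_0v,v\rangle+\sum_K\wt a_K(y)\lesssim\sum_Ka_K^\lambda(\ul u)=\langle\mb A_gx,x\rangle .\qedhere
\]
\end{proof}

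\subsection{Preconditioner for the Schur complement $\mb S_g$}
We begin with an interpolation estimate in the spirit of \cite{AADL,AK}.

\begin{lemma}\label{lem:bdm}
Let $v\in[H^1(K)]^d$ with $\dv v\in\poly^{k-1}(K)$. There is $v_K\in[\poly^k(K)]^d$ with the same divergence and the same normal moments against each $\poly^k(F)$, such that
\[
\|v_K\|_K\lesssim\|v\|_K+\sum_{i=1}^d\|(t_i\cdot\nabla)v\|_K+h_K\|\dv v\|_K .
\]
\end{lemma}
\begin{proof}
Write $x=x_0+\sum_i\xi_it_i$, with $\xi$ in the unit simplex $\wh K$, and $v=\sum_iv_i(\xi)t_i$. Up to a constant factor this is the Piola transform, and $\dv v=\sum_i\partial_iv_i$. By (M1), each $|K|^{1/2}|t_i|\|v_i\|_{H^1(\wh K)}$ is bounded by a constant times the right side of the lemma.

Let $\pi(\xi_1,\dots,\xi_{d-1})$ be the $L^2$ projection of $v_d|_{\xi_d=0}$ onto $\poly^k$. The normal moments of $(v_1,\dots,v_{d-1},v_d-\pi)$ on the facets of $\wh K$ are bounded by a constant times
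\[
Y:=\sum_{i<d}\|v_i\|_{H^1(\wh K)}+\|\dv v\|_{L^2(\wh K)} .
\]
Indeed, the last component contributes only on the slanted facet. Its moment there against $p(\xi_1,\dots,\xi_{d-1})$ is $\int_{\wh K}p\,\partial_dv_d$, and $\partial_dv_d=\dv v-\sum_{i<d}\partial_iv_i$. So there is $r\in[\poly^k(\wh K)]^d$ with these moments, with divergence $\dv v$, and with $|r|\lesssim Y$. Take $v_K=\pi t_d+\sum_ir_it_i$. The estimate follows from $|\pi|\lesssim\|v_d\|_{H^1(\wh K)}$ and $h_K\lesssim|t_i|$ for $i<d$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:sim}
For every $\ell>0$ and $w\in V_h$ there is $\ul u\in\ul V_h$ with $\dv u=\dv w$ and
\[
\|u\|+\ell\,\tn{\ul u}\lesssim\mathcal E:=\|w\|+\ell\|\dv w\| ,
\]
uniformly in $\ell$.
\end{lemma}
\begin{proof}
(a) \emph{Regularization where the diameters are small.} Let $\chi=\min(1,\max(0,\hs/\ell-1))$ and $w_0=(1-\chi)w$. Then $|\nabla\chi|\le1/\ell$, the field $w_0$ vanishes where $\hs\ge2\ell$, and $\|w_0\|+\ell\|\dv w_0\|\lesssim\mathcal E$. We construct $z\in[H_0^1(\Omega)]^d$ with
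\begin{equation}\label{zprop}
\dv z=\dv w_0,\qquad\|z\|+\ell\|\nabla z\|\lesssim\mathcal E,\qquad z=0\ \text{ where }\hs\ge C\ell .
\end{equation}
We use Bogovski\u{\i}'s theorem \cite[Section III.3]{Galdi}: on a bounded connected Lipschitz domain, each $g\in L^2$ with mean zero equals $\dv z$ for some $z\in H_0^1$ with $\|\nabla z\|\le C\|g\|$. If the domain is star-shaped with respect to a ball, then $C$ depends only on $d$ and the ratio of its diameter to the radius of the ball.

Let $\ell_0>0$ be small, depending on $\Omega$. For $\ell\ge\ell_0$ we apply the theorem on $\Omega$; the last condition in \eqref{zprop} is then void for large $C$. For $\ell<\ell_0$, take a partition of unity $\psi_m$ on $\overline\Omega$, with $|\nabla\psi_m|\lesssim1/\ell$, supported in balls of radius $2\ell$ whose centers lie in $\overline\Omega$ and are $\ell$-separated. The part of each ball in $\Omega$ lies in a set $O_m\subset\Omega$ of diameter $\lesssim\ell$ that is star-shaped with respect to a ball of radius $\gtrsim\ell$. One can take the ball itself, or the part of a cylinder below a boundary graph.

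The function $\dv(\psi_mw_0)$ vanishes outside $O_m$ and has mean zero. So it equals $\dv z_m$ for some $z_m\in[H^1_0(O_m)]^d$, and Poincar\'e's inequality gives
\[
\|z_m\|+\ell\|\nabla z_m\|\lesssim\ell\|\dv(\psi_mw_0)\|\lesssim\|w_0\|_{O_m}+\ell\|\dv w_0\|_{O_m}.
\]
The $O_m$ have bounded overlap and $\hs$ is $1$-Lipschitz. Hence $z=\sum_mz_m$ satisfies \eqref{zprop}.

(b) \emph{Interpolation.} Let $z_h=\I z$ and $v=\chi w+z-z_h$. Then $v\in H(\mathrm{div};\Omega)$ is element-wise $H^1$, has zero normal trace on $\partial\Omega$, and satisfies $\dv v=\dv w-\dv z_h\in Q_h$. By \eqref{zprop} and the last part of Lemma \ref{lem:qi}, there is $C_1\ge1$ such that $v=w$ on every element with $h_K>C_1\ell$. Put $w_1=w$ on those elements, and $w_1=v_K$ from Lemma \ref{lem:bdm} on the others. Then $w_1\in V_h$ and $\dv w_1=\dv v$.

Let $h_K\le C_1\ell$. By \eqref{affine}, $\|(t_i\cdot\nabla)(\chi w)\|_K\lesssim\|w\|_K$. Moreover $\chi=0$ on $K$ unless $h_K\ge\ell$. Therefore
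\[
h_K^{-1}\|w_1\|_K\lesssim\ell^{-1}\|w\|_K+\|\dv w\|_K+h_K^{-1}\|z-z_h\|_K+\|\nabla z\|_K+\|\nabla z_h\|_K .
\]
Summing over both kinds of elements and using Lemma \ref{lem:qi}, we obtain
\[
\|w_1\|+\ell\|\hs^{-1}w_1\|+\ell\|\dv w_1\|+\|z_h\|+\ell\|\nabla z_h\|\lesssim\mathcal E .
\]

(c) \emph{Correction on the stacks.} On each interior side, replace $w_1\cdot n$ by its mean, by subtracting divergence-free liftings \eqref{lift} on the two adjacent elements. By \eqref{side}, the resulting $w_2\in V_h$ satisfies $\|w_2\|_K\lesssim\|w_1\|_K$. Apply Lemma \ref{lem:stack} to $w_2$, for which the sum over sides vanishes, and add $\ul{z_h}$ to the result. This pair has divergence $\dv w$ and satisfies the stated bound.
\end{proof}

Define the SPD mixed Laplacian $\mb N$ on $Q_h$, and a parameter-dependent norm, by
\[
\langle\mb Np,p\rangle:=\sup_{w\in V_h}\frac{(p,\dv w)^2}{\|w\|^2},\qquad
|p|_*^2:=\frac1\lambda\|p\|^2+\inf_{p=p_1+p_2}\Big(\frac1{2\mu}\|p_1\|^2+\frac1\tau\langle\mb Np_2,p_2\rangle\Big).
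\]
Here $p_1,p_2\in Q_h$, and $p_2=0$ if $\tau=0$.

\begin{theorem}[Equivalent Schur complement norm]\label{thm:norm}
Assume {\rm(M1), (M2)} and $k\ge d-1$. For all $p\in Q_h$ and $\overline p\in\overline Q_h$,
\[
\langle\mb Sp,p\rangle\simeq|p|_*^2,\qquad\langle\mb S_g\overline p,\overline p\rangle\simeq\min_{\mb Ep=\overline p}|p|_*^2 .
\]
\end{theorem}
\begin{proof}
Let $\tau>0$; the case $\tau=0$ follows by continuity. We have
\begin{equation}\label{supsup}
\sup_{\ul v\in\ul V_h}\frac{(p,\dv v)^2}{a(\ul v,\ul v)}\simeq\sup_{w\in V_h}\frac{(p,\dv w)^2}{\tau\|w\|^2+2\mu\|\dv w\|^2}.
\end{equation}
The upper bound follows from \eqref{coer} and $\|\dv v\|\le\sqrt d\,\tn{\ul v}$. The lower bound is Lemma \ref{lem:sim} with $\ell^2=2\mu/\tau$.

Let $\{q_j\}$ be an $L^2$-orthonormal basis of $Q_h$ with $\mb Nq_j=\kappa_j\mb Mq_j$, and write $p=\sum_jc_jq_j$. By duality, the least value of $\|w\|^2$ subject to $\dv w=\sum_jg_jq_j$ is $\sum_jg_j^2/\kappa_j$. So the right side of \eqref{supsup} equals $\sum_jc_j^2/(2\mu+\tau/\kappa_j)$. Minimizing one coefficient at a time shows that the infimum in $|p|_*^2$ has the same value. With \eqref{Sdef}, this proves the first equivalence. The second follows from Lemma \ref{lem:cond}, which gives $\langle\mb S_g\overline p,\overline p\rangle=\min_{\mb Ep=\overline p}\langle\mb Sp,p\rangle$.
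\end{proof}

The algebraic form of the next formula is due to Fu and Kuang \cite{FK}. The difference lies in the operator $\mb N$ and the averaging $\mb E$.

\begin{theorem}[Preconditioner for the Schur complement]\label{thm:S}
Assume {\rm(M1), (M2)} and $k\ge d-1$, and let $\zeta=\tau/(2\mu+\lambda)$. Then
\[
\wt{\mb S}_g^{-1}:=\frac{2\mu\lambda}{2\mu+\lambda}\overline{\mb M}^{-1}
+\tau\Big(\frac{\lambda}{2\mu+\lambda}\Big)^2\mb E(\zeta\mb M+\mb N)^{-1}\mb E^\T\simeq\mb S_g^{-1}.
\]
\end{theorem}
\begin{proof}
In the basis $\{q_j\}$, the matrix of $|\cdot|_*^2$ is diagonal, and its inverse has the entries
\[
\Big(\frac1\lambda+\frac{\kappa_j}{\tau+2\mu\kappa_j}\Big)^{-1}
=\frac{2\mu\lambda}{2\mu+\lambda}+\tau\Big(\frac\lambda{2\mu+\lambda}\Big)^2\frac1{\zeta+\kappa_j}.
\]
Now apply Theorem \ref{thm:norm}, Lemma \ref{lem:cond} and $\mb E\mb M^{-1}\mb E^\T=\overline{\mb M}^{-1}$.
\end{proof}

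The matrix $\mb N$ is dense, but hybridization \cite{AB} leads to an explicit sparse substitute. Let $\wh p$ be a polynomial of degree $k$ on each facet, including the boundary facets. Let $\wh p_a$ be its values at the equispaced Lagrange nodes, counted separately for each facet. For any element, numbered as in (M1), let $F^-$ and $F^+$ be the facets opposite $x_d$ and $x_0$. Projection along $t_d$ pairs their nodes, and we write $a\sim b$ for such a pair. Extend $\wh p|_{F^-}$ constantly along $t_d$, and let $\pi_K\wh p$ be the $L^2(K)$ projection of this extension onto $\poly^{k-1}(K)$. Set
\[
\mathfrak n_K(p,\wh p):=\frac{\|p-\pi_K\wh p\|_K^2}{|t_d|^2}+\frac{|K|}{|t_d|^2}\sum_{a\sim b}(\wh p_a-\wh p_b)^2+\frac{|K|}{h_K^2}\sum_{a,b\in\partial K}(\wh p_a-\wh p_b)^2 .
\]

\begin{lemma}\label{lem:sparse}
We have $\langle\mb Np,p\rangle\simeq\min_{\wh p}\sum_K\mathfrak n_K(p,\wh p)$. If $\zeta h_K^2\le1$, then also
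\[
\zeta\|p\|_K^2+\mathfrak n_K(p,\wh p)\simeq\zeta|K|\sum_{a\in\partial K}\wh p_a^2+\mathfrak n_K(p,\wh p).
\]
\end{lemma}
\begin{proof}
Define $G_K\in[\poly^k(K)]^d$ by $(G_K,v)_K=-(p,\dv v)_K+\langle\wh p,v\cdot n\rangle_{\partial K}$. As $\wh p$ varies, these functionals give all extensions of $-(p,\dv v)$ from $V_h$ to the discontinuous fields of degree $k$. So $\langle\mb Np,p\rangle=\min_{\wh p}\sum_K\|G_K\|_K^2$. By (M1),
\[
\|G_K\|_K^2\simeq h_K^{-2}\sum_{i=1}^d\|t_i\cdot G_K\|_K^2+|t_d|^{-2}\|t_d\cdot G_K\|_K^2 .
\]
The functions $t_i\cdot G_K$ pull back to the components of the same operator on the unit simplex. On a fixed finite-dimensional space, seminorms with the same kernel are equivalent, so we only need to identify two kernels.

First, $G_K=0$ exactly when $p$ and $\wh p$ equal one constant. To see this, test with fields of zero normal trace, and then with all fields. Second, $t_d\cdot G_K=0$ exactly when $\wh p_a=\wh p_b$ for $a\sim b$ and $p=\pi_K\wh p$. To see this, test with $ft_d$, first for $f$ constant along $t_d$ and then for all $f\in\poly^k(K)$. Since $|t_d|\le h_K$, it follows that $\|G_K\|_K^2\simeq\mathfrak n_K$. The last assertion holds because $p$ and all $\wh p_a$ differ from a common constant by $\lesssim h_K(\mathfrak n_K/|K|)^{1/2}$.
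\end{proof}

Thus $(\zeta\mb M+\mb N)^{-1}$ may be replaced by one solve with the sparse scalar form $\zeta\|p\|^2+\sum_K\mathfrak n_K$. The zero-mean constraint can be dropped in this solve and restored afterwards, because the constants are $L^2$-orthogonal to $Q_h$ and lie in the kernel of $\sum_K\mathfrak n_K$. For $\zeta=0$ one solves modulo constants. We can now state the main result.

\begin{theorem}[Uniform block-diagonal preconditioner]\label{thm:main}
Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz polytope, let $\Th$ satisfy {\rm(M1)} and {\rm(M2)}, and let $k\ge d-1$ and $\alpha>d+1$. Define the smoother with the threshold $\delta=\delta(\Omega,\gamma,k)$ fixed above. For all $\mu>0$, $\tau\ge0$ and $0<\lambda\le\infty$, the eigenvalues of
\[
\operatorname{diag}\big(\wt{\mb A}_g^{-1},\wt{\mb S}_g^{-1}\big)\,\mb K_g
\]
lie in $[-C,-c]\cup[c,C]$. The constants $0<c\le C$ depend only on $\Omega$, $\gamma$, $k$, $\alpha$ and the constants in $\mb B_0\simeq\mb A_0^{-1}$. In particular they do not depend on the thicknesses $\eps_K$.

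If $\tau h^2\le2\mu+\lambda$, as always holds for the generalized Stokes problem, then an equivalent preconditioner can be applied with work linear in the number of elements, plus $d+1$ solves with scalar, sparse, symmetric diagonally dominant matrices.
\end{theorem}
\begin{proof}
With the exact blocks $\mb A_g^{-1}$ and $\mb S_g^{-1}$, the preconditioned matrix is similar to
\[
\begin{bmatrix}\mathrm{Id}&\mb Z\\ \mb Z^\T&\mb Z^\T\mb Z-\mathrm{Id}\end{bmatrix},\qquad
\mb Z=\mb A_g^{-1/2}\mb B_g\mb S_g^{-1/2},\quad\|\mb Z\|_2\le1 .
\]
By the singular value decomposition, each eigenvalue solves $x^2-s^2x-1=0$ for some $s\in[0,1]$. Its modulus thus lies between $(\sqrt5-1)/2$ and $(\sqrt5+1)/2$, as is well known \cite{PW}. By Theorems \ref{thm:A} and \ref{thm:S}, changing to the approximate blocks is a congruence by a matrix that is bounded and has a bounded inverse. This proves the eigenvalue bounds.

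For the last statement we compare element matrices with graph Laplacians, in the manner of \cite{BHV}. By (M1), $\mb A_0$ is equivalent in each of its $d$ components to the diagonally dominant form
\[
\sum_K|K|\Big(\tau\sum_{i=0}^dv(x_i)^2+2\mu\sum_{i=1}^d\frac{(v(x_i)-v(x_0))^2}{|t_i|^2}\Big).
\]
For the pressure, use the second part of Lemma \ref{lem:sparse}, with $p-\pi_K\wh p$ as the element unknown. The form then splits into element mass matrices and, for $\wh p$, a weighted graph Laplacian plus a nonnegative diagonal.
\end{proof}

The number of MINRES steps needed to reduce the preconditioned residual by a given factor is therefore uniformly bounded. Nearly linear time solvers for diagonally dominant systems are given in \cite{ST}.

\section{Examples}\label{sec:ex}
The examples in this section are analytical; we report no computations.

\subsection{Admissible meshes}
In two dimensions, (M1) holds for every rectangular grid whose cells are cut by diagonals. Condition (M2) holds if the spacing is uniform in one direction and arbitrary, but no larger, in the other. This includes Shishkin and Bakhvalov meshes for layers along two opposite walls. It also holds for grids graded in both directions with bounded ratios of consecutive spacings, such as geometric meshes at a corner. Unstructured layers and fans of thin triangles are allowed as long as the maximum angle condition and (M2) hold.

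In three dimensions, extrude a shape-regular, quasi-uniform triangulation of size $H$ into layers of arbitrary heights $\le H$, and split each prism conformingly into three tetrahedra. Each tetrahedron has exactly one vertical edge, which serves as $t_3$, and all diameters are comparable to $H$. So (M1) and (M2) hold with $\gamma$ independent of the heights.

\subsection{Comparison with the pressure jump matrix}
Every shape-regular mesh of $\Omega$ satisfies (M1) and (M2), whether or not it is quasi-uniform. Indeed, touching elements have comparable diameters, and otherwise $\operatorname{dist}(K,K')\gtrsim h_K$. In this paragraph, constants may also depend on the shape-regularity. On such a mesh $\mathfrak n_K(p,\wh p)\gtrsim h_K^{-1}\|\wh p-\mb Ep\|_{\partial K}^2$, and the reverse bound holds when $p$ is element-wise constant. Lemma \ref{lem:sparse} gives
\[
\min_{\mb Ep=\overline p}\langle(\zeta\mb M+\mb N)p,p\rangle\simeq\zeta\|\overline p\|^2+\sum_{F\text{ interior}}\frac{\|[\overline p]\|_F^2}{\operatorname{diam}F},
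\]
where $[\overline p]$ is the jump across $F$. For $k\ge d-1$, Theorem \ref{thm:S} therefore contains the Schur complement result of \cite{FK}, without convexity or quasi-uniformity.

With thin elements, the jump matrix can no longer be used. Divide the unit square into $n$ equal horizontal strips, and cut each by a diagonal. Conditions (M1) and (M2) hold uniformly in $n$. Let $\overline p=\pm1$ be the element means of $6x_1-3$, and take $\lambda=\infty$, $\tau=1$, $2\mu=1/n$. The velocities that enter $\mb S_g$ have element-wise constant divergence, so $(\overline p,\dv v)=(6x_1-3,\dv v)\le6\|v\|$. By \eqref{coer},
\[
\langle\mb S_g\overline p,\overline p\rangle\lesssim1 .
\]
On the other hand, the squared norm used in \cite{FK} satisfies
\[
\inf_{\overline p=\overline p_1+\overline p_2}\Big(n\|\overline p_1\|^2+h^{-1}\sum_F\|[\overline p_2]\|_F^2\Big)\gtrsim n .
\]
Indeed, $|[\overline p_1]|+|[\overline p_2]|\ge2$ on each diagonal, so each strip contributes $\gtrsim1$. Replacing $h^{-1}$ by $|F|/|K|$ only increases this quantity.

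\section{Conclusion}\label{sec:con}
Under (M1) and (M2), and for fixed $k\ge d-1$, the condensed $H$(div)-conforming HDG scheme has a block-diagonal preconditioner that is uniform in $\mu$, $\tau$, $\lambda$, the mesh size and the thicknesses of the elements. The domain need not be convex, and the mesh need not be quasi-uniform or shape-regular.

The analysis has limits. It does not cover tetrahedra that are small in two directions, or abrupt jumps in the element diameter such as those at the corner of a two-directional Shishkin mesh. The case $k=1$, $d=3$, which needs an enriched facet space, is not treated. The constants may depend on $k$, and the threshold $\delta$ is not given explicitly.

\end{document}
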